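# Minimax Exponents for Interactions in Factorial Observational Studies with General Treatment Types and Smoothness at Most One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matched quadruples have recently been proposed for studying interactions among treatments that may be binary, ordinal, or continuous. We ask how accurately any method can learn such an interaction, and whether matching reaches that limit. There are $n$ independent units, $d$ covariates, and $M$ treatments, of which $q$ are continuous. We assume ignorability, bounded noise variance, and overlap relative to an unknown product distribution, with no smoothness of the assignment mechanism. When the $M$-way interaction is constant and the lower-order effects are Hölder of order $s\le1$, we prove that the minimax error is $n^{-\gamma+o(1)}$, with $\gamma$ explicit for every mix of treatment types. For two continuous treatments,
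$$\gamma=\min\Big\{\frac12,\ \max\Big(\frac{s}{d+1},\ \frac{4s}{2s+3d+4}\Big)\Big\}.$$
A confidence interval with finite-sample coverage attains this exponent. Calipered matched sets of $2^M$ units attain it whenever $q\le1$ or $d\ge2s+2^q-2q$. In those cases they are also optimal for the matched-sample average of a nonconstant interaction, provided the response surface is Hölder of order $s\le 1$. For a constant interaction and every $s>0$, we determine exactly when root-$n$ estimation is possible.

## 1 Introduction

### 1.1 Background

Zhu et al. (2025) extended matched observational studies to several treatments of general type. With two treatments, their design forms quadruples of units whose covariates are close and whose doses lie near the corners of a rectangle. A difference of differences within each quadruple then estimates the interaction.

Their inference takes the dose vectors to be uniformly permuted within each quadruple. With continuous variables, however, the covariates never agree exactly and the doses never form an exact rectangle. The first discrepancy leaves confounding. The second lets main effects leak into the interaction contrast. Tighter matching reduces both, but leaves fewer quadruples. This raises two questions. What accuracy remains after the tradeoff? Could weighting, flexible regression, or a higher-order bias correction do better?

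#### 1.1.1 Motivating Example

In the application of Zhu et al. (2025), the treatments are county-level reductions in work trips and in non-work trips. Each may have a nonlinear effect that depends on county characteristics. To learn whether the two reductions reinforce one another, an analyst must remove two unknown functions, each depending on all the covariates and on one dose. No credible model is available for how counties arrive at their doses.

### 1.2 Our Contributions

We work under ignorability and the conditions of Section 3.1.

- **(Statistical Limit)** For a constant interaction and $s\le1$, Theorem 1 gives the minimax exponent for any number of discrete and continuous treatments. The lower bound applies to all estimators and holds however strong the overlap is.
- **(Study Design)** For $s\le1$, Theorem 2 shows that greedy calipered matching is optimal if $q\le1$ or $d\ge2s+2^q-2q$. With two treatments of any types, two covariates suffice. This conclusion extends to nonconstant interactions when the response surface is Hölder.
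- **(Inference)** In the setting of Theorem 1, one convex program, solved without the outcomes, gives an interval with finite-sample coverage whose length has the optimal exponent.
- **(Root-$n$ Threshold)** For a constant interaction and any $s>0$, Theorem 3 shows that root-$n$ estimation is possible exactly when $2s\ge d+q$ if some treatment is discrete, and exactly when $2s\ge d+q-1$ if all are continuous.

## 2 A Brief Review of Existing Results and Their Limitations

- **Approach 1 (Analysis of a Given Matching):** Abadie and Imbens (2006), Guo and Rothenhäusler (2023), and Jin (2026) study the bias of inexact matching with one binary treatment. Dasgupta et al. (2015) and Bai et al. (2022) treat randomized factorial designs. These results do not bound what other procedures could achieve in a factorial observational study.

- **Approach 2 (Optimality Given the Realized Design):** Donoho (1994) and Armstrong and Kolesár (2021) construct optimal linear estimators and bias-aware intervals, conditional on the regressors. Our interval uses their construction. A conditional lower bound does not answer our question, because it lets the response surface depend on the realized sample. Under random sampling, an estimator can learn about the assignment mechanism, and biases can cancel.

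- **Approach 3 (Minimax Theory under Random Design):** Robins et al. (2008, 2009) developed close-pair estimators and mixture lower bounds for semiparametric functionals. For $M=1$ our exponent is $\min\{1/2,\,2s/(2s+d)\}$, which is their exponent at zero propensity smoothness, and we claim no novelty for it. Gao and Han (2020) showed the value of discarding poor matches. Shen et al. (2020) and Kennedy et al. (2024) used designs with gaps in their support, as we do. The closest work in technique is Aronow and Lopatto (2026), on variance estimation under a rough design density. Prescribing density-weighted moments, reweighting a prior to cancel a normalizing constant, and splitting the sample into small components all appear there.

In Approach 3 the unknown functions share one set of arguments, so the lower bounds can be built in small neighborhoods. With continuous factorial treatments, different unknown functions depend on different doses. Distant units are then linked through shared doses, and information is carried by closed configurations of such links. These configurations are classical in additive approximation (Diliberto and Straus, 1951), and De Boi and Van Soom (2026) use them to test additivity in fixed designs. Our main step is to show that they determine the minimax exponent under random sampling. We do so with a prior whose posterior is, up to negligible error, a Gaussian ridge regression on the linked units.

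## 3 The Study Design and Its Associated Causal Estimands

### 3.1 The Sampling Model

We observe $n$ independent copies of $(X,Z,Y)$, with $X\in[0,1]^d$ and $Z=(Z_1,\dots,Z_M)$. The first $q$ treatments may take any value in $[0,1]$, and we call them *continuous*. The others are *discrete*: each takes values in a fixed finite set $\mathcal A_m\subset[0,1]$ containing $0$ and $1$. We assume consistency and ignorability, so that
$$\mu(x,z)=E\{Y(z)\mid X=x\}=E(Y\mid X=x,Z=z).$$
Fix $\Gamma>1$, $\kappa\in(0,1/4]$, and $s,L,\sigma>0$.

**Condition 1 (Overlap).** The law of $(X,Z)$ has a density between $1/\Gamma$ and $\Gamma$ with respect to an unknown product probability measure $\nu=\nu_0\times\nu_1\times\dots\times\nu_M$. The covariate factor $\nu_0$ is arbitrary. For a discrete treatment, $\nu_m$ is uniform. For a continuous treatment, $\nu_m$ is any law giving mass at least $\kappa$ to each of $[0,1/3]$ and $[2/3,1]$.

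**Condition 2 (Bounded Variance).** $\operatorname{Var}(Y\mid X,Z)\le\sigma^2$.

Write $f\in\mathcal H^s(L)$ if, for each value of its discrete arguments, $f$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\psi(z)=z_1\cdots z_M$, and let $z_{-m}$ omit the $m$th treatment.

**Condition 3 (Constant Interaction).** For some $\theta\in\mathbb R$ and $f_1,\dots,f_M\in\mathcal H^s(L)$,
$$\mu(x,z)=\theta\,\psi(z)+\sum_{m=1}^M f_m(x,z_{-m}).$$

Thus $\theta=0$ is the nonparametric hypothesis of no $M$-way interaction. We also consider the following alternative to Condition 3.

**Condition 3′ (Unrestricted Interaction).** $\mu\in\mathcal H^s(L)$.

Define
$$B=2^{M-q},\qquad A=(2^M-1)d+(2^M-2)q,\qquad D=d+q-\mathbb 1\{q=M\}.$$
Here $D$ is the largest number of continuous arguments of any $f_m$. We assume $D\ge1$, since otherwise the regression model is parametric.

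### 3.2 Calipered Factorial Matching

An *$h$-block* consists of $2^M$ distinct units, labeled by $\omega\in\{0,1\}^M$, that meet three requirements.

1. Their covariates are pairwise within $h$ in the maximum norm.
2. For each discrete treatment $m$, unit $\omega$ has $Z_m=\omega_m$.
3. For each continuous treatment $m$, the doses of the units with $\omega_m=0$ lie in $[0,1/3]$ and are pairwise within $h$. The same holds for $\omega_m=1$, with $[2/3,1]$.

Without using the outcomes, select disjoint $h$-blocks in any order until none can be added. Give unit $\omega$ of each block the sign $w_i=(-1)^{M-|\omega|}$, give unmatched units weight zero, and set
$$\widehat\theta_{\rm block}=\frac{\sum_iw_iY_i}{\sum_iw_i\psi(Z_i)}.$$
For $M=2$, the blocks are the quadruples of Zhu et al. (2025) with a hard caliper imposed.

### 3.3 The Causal Estimands

For dose vectors with $z^0_m<z^1_m$ for all $m$, write $z^\omega=(z_1^{\omega_1},\dots,z_M^{\omega_M})$. The *local interaction* is
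$$\iota(x,z^0,z^1)=\frac{\sum_\omega(-1)^{M-|\omega|}\mu(x,z^\omega)}{\prod_m(z_m^1-z_m^0)}.$$
For $M=2$ and an exact rectangle, this is the conditional mean of the unit-level interaction of Zhu et al. (2025).

In block $j$, let $(x_j,z_j^0)$ be the covariates and doses of unit $(0,\dots,0)$, and let $z_j^1$ be the doses of unit $(1,\dots,1)$. The *matched-sample interaction* $\tau$ is the average of $\iota(x_j,z_j^0,z_j^1)$ with weights proportional to $\prod_m(z^1_{jm}-z^0_{jm})$. Under Condition 3, every local interaction equals $\theta$, and so $\tau=\theta$.

## 4 Minimax Causal Inference

### 4.1 A Confidence Interval with Finite-Sample Coverage

Fix $\alpha\in(0,1/2)$, and take $s,L,\sigma$ as known. Let $\widehat w$ minimize
$$\ell(w)=\sum_{m=1}^M\ \sup_{f\in\mathcal H^s(L)}\Big|\sum_iw_if(X_i,Z_{i,-m})\Big|+\frac{\sigma\|w\|_2}{\sqrt\alpha}
\quad\text{subject to}\quad\sum_iw_i\psi(Z_i)=1.$$
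If the constraint is infeasible, report the whole real line. For $s\le1$ each supremum is a linear program in the values of $f$ at the sample points.

**Proposition 1.** *Under Conditions 1–3, the interval $\sum_i\widehat w_iY_i\pm\ell(\widehat w)$ covers $\theta$ with probability at least $1-\alpha$ for every $n$, conditionally on the covariates and treatments.*

All proofs are in the Appendix.

### 4.2 The Minimax Exponent

Let $\mathcal R_n$ be the infimum of those $r$ for which some estimator satisfies $P(|\widehat\theta-\theta|>r)\le\alpha$ under every law obeying Conditions 1–3. Define
$$\gamma_{\rm cell}=\frac{Bs}{2s+(B-1)(d+q)},\qquad
\gamma_{\rm block}=\frac{2^Ms}{2s+A},\qquad
\gamma_{\rm line}=\frac{Bs}{B(d+q)-1},$$
and
$$\gamma=\min\big\{\tfrac12,\ \gamma_{\rm cell},\ \max(\gamma_{\rm block},\gamma_{\rm line})\big\}.$$

**Theorem 1.** *Let $0<s\le1$, and assume Conditions 1–3.*

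*(a) For each $\zeta>0$ there is $C$ such that $P\{\ell(\widehat w)\le Cn^{-\gamma}\}\ge1-\zeta$ for all large $n$, uniformly over the model. Consequently $\mathcal R_n=O(n^{-\gamma})$.*

*(b) For each $\delta>0$, $\mathcal R_n\ge n^{-\gamma-\delta}$ for all large $n$. If $\gamma\ne\gamma_{\rm line}$, then $\mathcal R_n\ge n^{-\gamma}(\log n)^{-C}$ for some $C$ and all large $n$. Both bounds persist if the covariates and continuous treatments must have a joint Lebesgue density bounded by $2\Gamma$.*

For two treatments the exponent is as follows.

| Treatment types | $\gamma$ for $0<s\le1$ |
|---|---|
| Both discrete | $\min\{\frac12,\ \frac{4s}{2s+3d}\}$ |
| One discrete, one continuous | $\min\{\frac12,\ \frac{2s}{2s+d+1},\ \frac{4s}{2s+3d+2}\}$ |
| Both continuous | $\min\{\frac12,\ \max(\frac{s}{d+1},\ \frac{4s}{2s+3d+4})\}$ |

**Remark 1.** To interpret the formula, cut the space of covariates and continuous doses into cells of side $h$. Matching at this resolution leaves bias $h^s$, so about $h^{-2s}$ contrasts are needed to balance it. When cells are sparsely occupied, about $n^Bh^{(B-1)(d+q)}$ of them hold a full factorial in the discrete treatments, and there are about $n^{2^M}h^A$ blocks. Equating these counts to $h^{-2s}$ gives $\gamma_{\rm cell}$ and $\gamma_{\rm block}$. The exponent $\gamma_{\rm line}$ marks the resolution at which a line of cells along one dose holds a constant number of such factorials on average. At that point large balanced configurations become plentiful. For two continuous treatments they are long alternating cycles.

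### 4.3 When Matching Is Optimal

Put $\gamma^\circ=\min\{1/2,\gamma_{\rm cell},\gamma_{\rm block}\}$.

**Theorem 2.** *Let $0<s\le1$. Assume Conditions 1 and 2, and either Condition 3 or Condition 3′.*

*(a) With $h=n^{-\gamma^\circ/s}$, we have $P(|\widehat\theta_{\rm block}-\tau|\le Cn^{-\gamma^\circ})\ge1-\alpha$ for some $C$ and all large $n$, uniformly over the model.*

*(b) If $q\le1$ or $d\ge2s+2^q-2q$, then $\gamma^\circ=\gamma$.*

*(c) The lower bounds of Theorem 1(b) hold for estimating any convex combination of local interactions, even one chosen from the data.*

In the cases of part (b), therefore, neither another estimator nor another choice of weighted average can improve on greedy matching by a power of $n$.

### 4.4 The Root-$n$ Threshold

**Theorem 3.** *Let $s>0$ be arbitrary, and assume Conditions 1–3. For each $\delta>0$ and all large $n$,*
$$n^{-\gamma-\delta}\le\mathcal R_n\le Cn^{-\min(1/2,\ s/D)}.$$
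*In particular, $\mathcal R_n=O(n^{-1/2})$ if and only if $2s\ge D$. If all treatments are continuous and $d\le2s+2^M-2M$, then $\mathcal R_n=n^{-\min(1/2,\,s/D)+o(1)}$.*

## 5 Application: Implications for the Social Distancing Design

The study of Zhu et al. (2025) has two continuous treatments, 17 non-binary covariates, and one exactly matched indicator. Consider our model within one level of that indicator, with $d=17$ and $s=1$.

Calipered quadruples are then minimax optimal, with exponent $4/57$. Two binary treatments would give $4/53$, so continuity of the doses costs little compared with the number of covariates. Root-$n$ accuracy without assumptions on the assignment mechanism beyond overlap would require $s\ge9$.

The optimal caliper leaves most units unmatched in large samples. Under a bounded density, the expected number of $h$-blocks is $O(n^4h^{55})$. Matching a fixed fraction of the sample therefore requires $h\gtrsim n^{-3/55}$, whereas Theorem 2 uses the smaller caliper $n^{-4/57}$. These are asymptotic, worst-case statements, and we have not reanalyzed the data.

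## 6 Discussion

For $s\le1$, the accuracy with which an interaction can be learned under overlap alone is governed by the number of approximately balanced configurations in the sample. With enough covariates, the smallest configurations suffice, and these are the factorial matched sets.

Three questions remain open. For $s>1$, we determine the exponent only in the cases listed in Theorem 3. Our bounds can differ by a subpolynomial factor. Finally, our least favorable laws have gaps in their marginal supports. For $s\le1$ these gaps have arbitrarily small total measure, but we do not prove the lower bound for densities bounded away from zero on the whole cube.

## Appendix A: Upper Bounds

Throughout the appendices, $c$ and $C$ are positive constants that do not depend on $n$ or on the law in the model.

**Proof of Proposition 1.** For feasible $w$,
$$\sum_iw_iY_i-\theta=\sum_m\sum_iw_if_m(X_i,Z_{i,-m})+\sum_iw_i\{Y_i-\mu(X_i,Z_i)\}.$$
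The first term is bounded by the sum of suprema in $\ell(w)$. Apply Chebyshev's inequality to the second, conditionally on the covariates and treatments. ∎

To bound $\ell(\widehat w)$, it suffices to show that good feasible weights exist. Their construction may use the unknown law and auxiliary randomness.

### A.1 Reduction to a Uniform Grid

A probability measure carried by $J$ disjoint bins dominates one half of an average of $J$ probability measures, each carried by one bin. Indeed, a bin of mass $t$ supplies $\lfloor2Jt\rfloor$ pieces of mass $1/(2J)$, and this gives at least $J$ pieces in total.

Fix an integer $H$. Apply this observation to $\nu_0$ with $H^d$ equal cubes. For each continuous treatment, apply it to $\nu_m$ conditioned on each outer third, with $H$ equal intervals. We obtain $H^d$ covariate *classes*, and $H$ low and $H$ high classes for each continuous dose. Each class is carried by a bin of diameter at most $1/H$, in which we fix a representative point.

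A *cell* is a choice of one covariate class and one class for each continuous dose. By Condition 1, we may generate each unit so that, with a fixed positive probability, it carries a uniformly distributed label. The label consists of a cell and a pattern $y\in\{0,1\}^{M-q}$. A labeled unit lies in the bins of its cell and has discrete treatments $y$.

Retain the first $\mathrm{Poisson}(n/2)$ units. This number exceeds $n$ with probability $o(1)$, and apart from that event the label counts are independent Poisson variables. Call a cell *filled* if all $B$ patterns occur in it. Cells are then filled independently, by disjoint sets of units, with a common probability
$$p\asymp\min(1,\,nH^{-(d+q)})^B. \tag{1}$$
Put $\bar N=H^{d+q}p$.

### A.2 Proof of Theorem 2(a)

Take $a=\max\{\gamma^\circ/s,\ 1/(d+q)\}$ and $H=\lceil n^a\rceil$. A *box* is the set of $2^q$ cells determined by one covariate class and by one low and one high class for each continuous dose. A box whose cells are all filled yields an $h$-block.

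Define
$$E_j=H^{d+2q-j}p^{2^{q-j}},\qquad 0\le j\le q.$$
The number $W$ of filled boxes has mean $E_0$. Let $W'$ count ordered pairs of filled boxes that share a cell, including equal pairs. Such a pair shares exactly one class in $j$ of the doses and both classes in the rest, for some $j$. There are $O(H^{d+2q+j})$ pairs of this kind, and each has $2^{q-j}$ common cells. Therefore
$$\operatorname{Var}W\le EW'\le C\sum_{j=0}^qE_0^2/E_j.$$

Since $p\le1$, $\log E_j$ is concave in $j$. The smallest $E_j$ is thus one of
$$E_0\asymp n^{2^M-aA},\qquad E_q=\bar N\asymp n^{B-a(B-1)(d+q)}.$$
Both are at least $cn^{2\gamma^\circ}$. When $a=\gamma^\circ/s$, this follows from $\gamma^\circ\le\gamma_{\rm block}$ and $\gamma^\circ\le\gamma_{\rm cell}$. When $a=1/(d+q)$, both are at least $cn$.

By Chebyshev's and Markov's inequalities, with probability at least $1-\zeta$ for large $n$,
$$W\ge E_0/2\qquad\text{and}\qquad W'\le C_\zeta E_0^2n^{-2\gamma^\circ}.$$
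Turán's theorem gives at least $W^2/W'\ge c_\zeta n^{2\gamma^\circ}$ disjoint filled boxes, and hence that many disjoint $h$-blocks. Each of these meets some block of the selected maximal family, and a selected block meets at most $2^M$ of them. So the number $I$ of selected blocks satisfies $I\ge c'_\zeta n^{2\gamma^\circ}$.

Unit $\omega$ of block $j$ is within $h$ of $(x_j,z_j^\omega)$ and has the same discrete treatments. Hence
$$\sum_iw_i\psi(Z_i)=\sum_j\prod_m(z^1_{jm}-z^0_{jm})+O(Ih)\asymp I.$$
The alternating sum of any $f_m$ over the exact corners is zero. The normalized block weights therefore satisfy
$$\ell\le C(h^s+I^{-1/2})\le C_\zeta n^{-\gamma^\circ}. \tag{2}$$
Under Condition 3′, moving the units to the exact corners likewise shows that the conditional mean of $\widehat\theta_{\rm block}$ is $\tau+O(h^s)$. Under either condition, the conditional variance is $O(1/I)$. Taking $\zeta=\alpha/2$ and applying Chebyshev's inequality completes the proof. ∎

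### A.3 Proof of Theorem 1(a)

We use standard facts about VC classes, which follow from symmetrization and the entropy bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6).

- For fixed $g$ and $t$, the sets $\{|g-f|\ge t\}$, with $f$ in a linear space of dimension $r\ge 1$, have VC dimension $O(r)$.
- Over a class with VC dimension $v\ge 1$, the empirical measure of $J$ independent draws has expected uniform error at most $C\sqrt{v/J}$.
- Over such a class of index sets $S$, independent indicators $\xi_j$ satisfy
$$E\sup_S\Big|\sum_{j\in S}(\xi_j-E\xi_j)\Big|\le C\Big(v\sum_jE\xi_j\Big)^{1/2}. \tag{3}$$

Put $\gamma'=\min\{1/2,\gamma_{\rm cell},\gamma_{\rm line}\}$, so that $\gamma=\max(\gamma^\circ,\gamma')$. If $q=0$, then $\gamma_{\rm cell}=\gamma_{\rm block}$ and $\gamma=\gamma^\circ$. In view of (2), it remains to attain $\gamma'$ when $q\ge1$.

Take $a=\max\{\gamma'/s,\ 1/(d+q)\}$ and $H=\lceil c_0n^a\rceil$. Since $a\le\gamma_{\rm line}/s$, (1) shows that $Hp$ exceeds any prescribed constant if $c_0$ is small and $n$ is large. As in A.2, $\bar N\ge cn^{2\gamma'}$.

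A *line* is a maximal set of cells that differ only in the class of one continuous dose. Let $\mathcal L$ be the span of the indicators of lines. Its dimension is $O(H^{d+q-1})$. Let $g_c$ be the product of the representative doses of cell $c$.

For $f\in\mathcal L$, the alternating sum of $g-f$ over any box is at least $3^{-q}$. Hence the set
$$S_f=\{c:|g_c-f_c|\ge6^{-q}\}$$
meets every box. The cells can be partitioned into $H^{d+q}$ boxes, so $p|S_f|\ge\bar N$. For the class $\{S_f\}$ and the indicators of filled cells, the right side of (3) is at most $C\bar N/\sqrt{Hp}$. Choose $c_0$ small. Then, with probability at least $1-\zeta$, every $S_f$ contains at least $\bar N/2$ filled cells, and there are at most $C\bar N$ filled cells in total.

Let $(w_c)$ be the least-squares residual of $g$ on $\mathcal L$ over the filled cells. It sums to zero on every line, and
$$c\bar N\le\sum_cw_c^2=\sum_cw_cg_c\le C\bar N,\qquad\sum_c|w_c|\le C\bar N.$$
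In each filled cell, choose one unit of each pattern $y$ and give it weight $(-1)^{M-q-|y|}w_c$.

If the units sat at their representatives, these weights would annihilate every $f_m$. For continuous $m$ this holds because line sums vanish, and for discrete $m$ because the signs cancel within cells. The weighted sum of $\psi$ would be $\sum_cw_cg_c$. Moving the units to their actual positions changes each of these sums by $O(\bar NH^{-s})$. After normalization,
$$\ell\le C(H^{-s}+\bar N^{-1/2})\le Cn^{-\gamma'}.$$
The bound on $\mathcal R_n$ follows from Proposition 1 at level $\alpha/2$, with $\zeta=\alpha/2$. ∎

### A.4 The Upper Bound in Theorem 3

Take $H=\lceil c_0n^{1/D}\rceil$. Let $\mathcal L$ now consist of sums $\sum_m\tilde f_m(x,z_{-m})$ in which each term is, for every value of its discrete arguments, a piecewise polynomial of degree $\lceil s\rceil-1$ on cubes of side $1/H$. Then $\dim\mathcal L\le CH^D$. Each $f_m\in\mathcal H^s(L)$ is uniformly within $CH^{-s}$ of $\mathcal L$.

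Independently draw $x\sim\nu_0$ and, for each continuous treatment, a low and a high dose from $\nu_m$ conditioned on the outer thirds. Use the levels $0$ and $1$ for the discrete treatments. For any $f\in\mathcal L$, at least one of the $2^M$ resulting corners has $|\psi-f|\ge6^{-M}$. The law of each corner is at most $C\nu$. By Condition 1,
$$P(|\psi-f|\ge6^{-M})\ge c\qquad\text{for all }f\in\mathcal L.$$

For small $c_0$, the VC bound shows that all the corresponding sample proportions are at least $c/2$, with probability at least $1-\zeta$. The residual $w$ of $\psi$ on $\mathcal L$ over the sample then satisfies $cn\le\|w\|_2^2=\sum_iw_i\psi(Z_i)\le n$. After normalization, $\ell\le C(H^{-s}+n^{-1/2})$. Conclude as in A.3. ∎

## Appendix B: Lower Bounds

Let $\mathcal Y=\prod_{m>q}\mathcal A_m$, which is a single point if $q=M$. Write $y\in\mathcal Y$ for the discrete treatments and $e(y)$ for their product. Empty products equal one.

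### B.1 Two Lemmas

The first lemma is the classical minimum-weight bound for a product of parity-check codes.

**Lemma 1.** *Suppose a nonzero finite array with $r$ indices sums to zero over each index when the others are fixed. Then its support has at least $2^r$ points. Each value of an index that occurs in the support occurs at least $2^{r-1}$ times.*

*Proof.* The case $r=0$ is trivial. For $r\ge1$, fixing an index at a value that occurs leaves a nonzero array of the same kind with $r-1$ indices. At least two values of that index occur, because sums over it vanish. Use induction. ∎

Let $V\subset\mathbb R^{\mathcal Y}$ be the span of the functions that do not depend on at least one discrete treatment, with $V=\{0\}$ if $q=M$. By Lemma 1, no nonzero element of $V^\perp$ is supported on fewer than $B$ points. So for each count vector $k\in\{0,1,\dots\}^{\mathcal Y}$ with total $|k|<B$, we can fix $v_k\in V$ satisfying
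$$v_k(y)=e(y)\quad\text{whenever }k_y>0. \tag{4}$$
Take $v_0=0$.

**Lemma 2.** *Fix an integer $K$ and $\Gamma'>1$. There are $\delta_0>0$ and positive numbers $\mathsf m_k$, $|k|\le K$, with the following property. If $\rho(0)=1$ and $|\rho(k)-1|\le\delta_0$ for all $|k|\le K$, then some probability law on $[1,\Gamma']^{\mathcal Y}$, depending affinely on $\rho$, satisfies*
$$E\prod_y\lambda_y^{k_y}=\mathsf m_k\,\rho(k)\qquad\text{for all }|k|\le K.$$

*Proof.* Let $\mathsf m_k$ be the moments of the uniform law. The monomials are linearly independent in its $L^2$ space, so they have a dual basis of polynomials $P_k$. The function $1+\sum_k\mathsf m_k\{\rho(k)-1\}P_k$ is nonnegative when $\delta_0$ is small. As a density with respect to the uniform law, it has mass one and the required moments. ∎

### B.2 The Main Construction

**Proposition 2.** *Let $s>0$. Suppose that $a$ satisfies one of the following.*

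- *Case (i): $a>1/(d+q)$ and $sa\ge\gamma_{\rm cell}$.*
- *Case (ii): $q\ge1$, $sa>\gamma_{\rm line}$, and $sa\ge\gamma_{\rm block}$.*

*Then for large $n$ there are $\vartheta\ge n^{-sa}(\log n)^{-C}$ and two priors, supported on laws that satisfy Conditions 1, 2, 3 and 3′ with $\theta=\vartheta$ and $\theta=-\vartheta$ respectively, whose distributions for the sample are at total variation distance $o(1)$.*

*Proof.* Put $h=1/\lceil n^a\rceil$. In both cases $a>1/(d+q)$.

**Step 1: The reference measure.** If $s\le1$, take $T=d+q$, so that $nh^{2T}\le1$. Let $\Omega$ consist of the points of $[0,1]$ at distance at least $\eta h^t$ from $h^t\mathbb Z$ for every $t=1,\dots,T$, where $\eta$ is a small constant. Its Lebesgue measure is at least $1-2\eta T$. If $s>1$, take $T=1$, and let $\Omega$ consist of the points within $h/n$ of the midpoints of the grid intervals of length $h$.

Let $\nu$ be uniform on $\Omega^{d+q}\times\mathcal Y$. For small $\eta$ and large $n$, it is admissible in Condition 1. For $s\le1$, its continuous coordinates have joint density at most 2.

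A *cell of level $t$* is now a grid cube of side $h^t$ in $[0,1]^{d+q}$. A *line* is a maximal set of cells of one level that differ only in one continuous dose. Write $c_t$ for the level-$t$ cell containing a given point.

Let $\psi_t$ be the product of the dose coordinates of the center of $c_t$, and set $\psi_0=0$. On a level-$t$ cell $c$, put $g_c=h^{1-t}(\psi_t-\psi_{t-1})$. The grids are nested, so $g_c$ is well defined and $|g_c|\le C$. On the support of $\nu$,
$$\psi(z)=\sum_{t=1}^Th^{t-1}g_{c_t}e(y)+O(n^{-1/2}). \tag{5}$$

Consider a function of some of the coordinates that is bounded by one and, for each $y$, constant on level-$t$ cells. Multiply it, in each of its continuous arguments, by a smooth cutoff that equals one on $\Omega$ and vanishes near $h^t\mathbb Z$. The result has the same arguments, the same values on the support of $\nu$, and Hölder norm at most $Ch^{-ts}$. We always extend step functions in this way.

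**Step 2: Few cells are exposed.** Let $k_c$ count the units in cell $c$ by their value of $y$. Call $c$ *full* if $|k_c|\ge B$.

In case (i), call every full cell *exposed*. In case (ii), join two full cells if they share a line, and let $\mathbf J$ be the incidence matrix with a row for each full cell and a column for each line. Call a full cell *exposed* if the rows of its connected component are linearly dependent.

Let $N$ be the number of exposed cells. Let $\mathcal G$ be the event that every cell has at most $K$ units and, in case (ii), every component has at most $K$ cells. We claim that for a large constant $K$, uniformly over sampling laws with $\nu$-density at most $\Gamma$,
$$P(\mathcal G^c)=o(1),\qquad E(N\mathbb 1_{\mathcal G})\le Ch^{-2s}. \tag{6}$$

Consider level one. Each cell has probability at most $Ch^{d+q}$. The chance that some cell has more than $K$ units is at most $h^{-(d+q)}(Cnh^{d+q})^{K+1}$, which tends to zero for large $K$. Any $j$ given distinct cells are all full with probability at most $p^j$, where now $p=(Cnh^{d+q})^B$.

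In case (i), the expected number of full cells is at most
$$Cn^Bh^{(B-1)(d+q)}\le Ch^{-2s}. \tag{7}$$

In case (ii), $sa>\gamma_{\rm line}$ gives $p/h\le Cn^{-c}$. A component with more than $K$ cells contains a tree on $K+1$ cells. The chance of this is at most $C_Kh^{-(d+q)}(p/h)^K$, which tends to zero for large $K$.

A component with dependent rows contains the support of a nonzero array with zero line sums, within one covariate cube. By Lemma 1, this support has $j\ge2^q$ cells and uses at most $j/2^{q-1}$ intervals of each dose. For $j\le K$, there are at most $Ch^{-d-qj/2^{q-1}}$ such sets. Since $q/2^{q-1}\le1$ and $p/h\to0$, the expected number of these sets whose cells are all full is at most
$$Ch^{-d}\sum_{j=2^q}^K\big(ph^{-q/2^{q-1}}\big)^j\le Ch^{-d-2q}p^{2^q}\le Cn^{2^M}h^A\le Ch^{-2s}. \tag{8}$$
On $\mathcal G$, each such set accounts for at most $K$ exposed cells.

The same argument applies at level $t$ with $h^t$ in place of $h$. The quantities $n^Bh^{(B-1)(d+q)}$ and $n^{2^M}h^A$ in (7) and (8) do not increase under this replacement. Summing over the $T$ levels proves (6).

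**Step 3: The priors.** In case (ii), let $\Lambda$ be the finite set of positive eigenvalues of symmetric matrices of order at most $K$ with entries in $\{0,\dots,q\}$. In case (i), let $\Lambda$ be empty. Put
$$R=|\Lambda|,\qquad\varepsilon=(\log n)^{-3},\qquad\varepsilon'=\varepsilon^{R+1}.$$
Partial fractions give
$$F(x):=\frac{\prod_{\xi\in\Lambda}(1-x/\xi)}{\prod_{r=1}^R(1+r\varepsilon x)}
=1-\sum_{r=1}^R\beta_r\frac{r\varepsilon x}{1+r\varepsilon x}, \tag{9}$$
where
$$\beta_r=\frac{\prod_{\xi\in\Lambda}\{1+1/(r\varepsilon\xi)\}}{\prod_{r'\ne r}(1-r'/r)}=O(\varepsilon^{-R}).$$

For each line $l$ and each $r\le R$, draw a standard normal $u_{l,r}$. For each cell $c$, draw a standard Gaussian vector $b_c$ in $V$. Take these variables independent, and condition on the event $\mathcal T$ that all their coordinates are at most $\log n$ in absolute value. Put
$$U_{c,r}=\sum_{l\ni c}u_{l,r},\qquad G_c=g_c-\sum_r\beta_rU_{c,r},$$
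and define
$$\rho_c(k)=\begin{cases}
\exp\big\{-\tfrac{\varepsilon}{2}\sum_rr\,(g_c-U_{c,r})^2\big\},&|k|\ge B,\\[3pt]
\exp\big\{\varepsilon'G_c\langle b_c,v_k\rangle-\tfrac12\varepsilon'^2G_c^2\|v_k\|^2\big\},&|k|<B.
\end{cases} \tag{10}$$
Then $\rho_c(0)=1$. On $\mathcal T$ we have $\log\rho_c(k)=O(1/\log n)$ uniformly.

Given $(u,b)$, Lemma 2 lets us draw independent vectors $\lambda_c\in[1,\Gamma^{1/T}]^{\mathcal Y}$ with moments $\mathsf m_k\rho_c(k)$ for $|k|\le K$. Set
$$\lambda(x,z)=\prod_{t=1}^T\lambda_{c_t,y}\in[1,\Gamma].$$
Finally, reweight the joint law of $(u,b,\lambda)$ by $(\int\lambda\,d\nu)^n$ and normalize it. Both priors use this law.

Given these variables, draw the $(X_i,Z_i)$ independently with $\nu$-density $\lambda/\int\lambda\,d\nu$. Condition 1 holds. Define
$$\Delta(x,z)=\psi(z)-\sum_{t=1}^Th^{t-1}\Big\{e(y)\sum_r\beta_rU_{c_t,r}+\frac{b_{c_t}(y)}{\varepsilon'}\Big\},\qquad
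\vartheta=\frac{h^s\varepsilon'}{(\log n)^2}.$$
Under the two priors, let $Y_i(z)=\pm\vartheta\Delta(X_i,z)+\sigma\epsilon_i$, with independent standard normal $\epsilon_i$. Ignorability and Condition 2 hold.

The contribution to $\Delta$ from the lines in direction $m$ does not depend on $z_m$. By a fixed linear decomposition of $V$, the term $b_{c_t}(y)$ is a sum of terms that each omit a discrete treatment. Hence $\pm\vartheta\Delta$ has the form in Condition 3, with $\theta=\pm\vartheta$. By Step 1, each $f_m$ has Hölder norm at most
$$C\vartheta\,\frac{\log n}{\varepsilon'}\sum_{t=1}^Th^{t-1-ts}\le\frac{C}{\log n},$$
because $h^{t-1-ts}\le h^{-s}$ when $s\le1$ or $t=1$. So Conditions 3 and 3′ hold for large $n$.

**Step 4: The posterior is nearly Gaussian.** Call $(X_i,Z_i)_{i\le n}$ the design. It has the same marginal law under both priors. This law is a mixture of the laws covered by Step 2, so it satisfies (6).

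Fix a design in $\mathcal G$. The reweighting cancels the normalizing constant in the likelihood, leaving $\prod_c\prod_y\lambda_{c,y}^{k_{c,y}}$. Integrate out $\lambda$ using its prescribed moments. The conditional density of $(u,b)$ given the design is then proportional to
$$\mathbb 1_{\mathcal T}\ \phi(u,b)\prod_c\rho_c(k_c),$$
where $\phi$ is the standard Gaussian density. Let $\Pi$ be the law obtained by dropping the indicator. It is jointly Gaussian, because the exponents in (10) are quadratic in $(u,b)$.

For a cell that is not full, $\rho_c(k_c)$ is the likelihood ratio of a mean shift in $b_c$, so it integrates to one for every $u$. This yields the following description of $\Pi$.

- The vectors $u_{\cdot,r}$, which occur only in case (ii), are independent. With $g$ restricted to the full cells, their precision matrices and means are
$$\mathrm{Id}+r\varepsilon\mathbf J^\top\mathbf J\qquad\text{and}\qquad r\varepsilon\,\mathbf J^\top(\mathrm{Id}+r\varepsilon\mathbf J\mathbf J^\top)^{-1}g.$$
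- Given $u$, the $b_c$ are independent with identity covariance on $V$. The mean of $b_c$ is zero if $c$ is full, and $\varepsilon'G_cv_{k_c}$ otherwise.

Components have at most $K$ cells, so each coordinate of $u$ has mean $O(\varepsilon)$ and variance at most one. When all these coordinates are at most $\log n$ in absolute value, the conditional means of the $b_c$ are $o(1)$. There are polynomially many coordinates, so $\Pi(\mathcal T^c)=o(1)$, uniformly over $\mathcal G$. Replacing the true posterior by $\Pi$ therefore costs $o(1)$ in total variation.

**Step 5: The signal cancels outside the exposed cells.** By (5), the value of $\Delta$ at unit $i$ is
$$\Delta_i=\sum_{t=1}^Th^{t-1}\big\{G_{c_t}e(y_i)-b_{c_t}(y_i)/\varepsilon'\big\}+O(n^{-1/2}),$$
where the remainder does not depend on $(u,b)$. If $c_t$ is not full, (4) shows that the term in braces has conditional mean zero given $u$. If $c_t$ is full, its mean is $e(y_i)E_\Pi G_{c_t}$.

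In case (ii), the means in Step 4 and identity (9) give
$$(E_\Pi G_c)_{c\text{ full}}=F(\mathbf J\mathbf J^\top)\,g.$$
The matrix $\mathbf J\mathbf J^\top$ is block diagonal over components, so its positive eigenvalues lie in $\Lambda$. Since $F$ vanishes on $\Lambda$ and $F(0)=1$, the matrix $F(\mathbf J\mathbf J^\top)$ is the orthogonal projection onto $\ker\mathbf J^\top$. It is zero on every component with independent rows. Hence
$$\sum_{c\text{ full}}(E_\Pi G_c)^2\le CN.$$
In case (i) the same bound holds, because $G_c=g_c$ and all full cells are exposed. Each cell has at most $K$ units, so in both cases
$$\sum_i(E_\Pi\Delta_i)^2\le C(1+N).$$

Under $\Pi$, the two outcome vectors are Gaussian, with means $\pm\vartheta E_\Pi\Delta$ and the same covariance $\sigma^2\mathrm{Id}+\vartheta^2\operatorname{Cov}_\Pi\Delta$. By Pinsker's inequality, their total variation distance is at most $\vartheta\|E_\Pi\Delta\|_2/\sigma$. Average over the design and use (6). The distance between the two distributions of the sample is at most
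$$o(1)+C\vartheta\{1+E(N\mathbb 1_{\mathcal G})\}^{1/2}\le o(1)+C\vartheta h^{-s}=o(1).\qquad∎$$

### B.3 Completion of the Proofs

**Theorem 1(b) and the lower bound in Theorem 3.** Under one of the priors of Proposition 2, any estimator has error at least $\vartheta$ with probability at least $1/2-o(1)$. Hence $\mathcal R_n\ge\vartheta$ for large $n$. There are three cases.

1. If $\gamma=1/2$, take a uniform design, $f_m=0$, Gaussian noise, and $\theta=\pm cn^{-1/2}$. The total variation distance is at most $c/\sigma$, which gives $\mathcal R_n\ge cn^{-1/2}$ for small $c$.
2. If $\gamma=\gamma_{\rm cell}<1/2$, then $B\ge2$ and $2s<d+q$. Thus $a=\gamma/s$ exceeds $1/(d+q)$, and case (i) applies.
3. Otherwise $\gamma=\max(\gamma_{\rm block},\gamma_{\rm line})<\gamma_{\rm cell}$, which forces $q\ge1$. Case (ii) applies with $a=\gamma/s$ if $\gamma>\gamma_{\rm line}$, and with $a=(\gamma+\delta/2)/s$ if $\gamma=\gamma_{\rm line}$.

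For $s\le1$, all the laws used have density at most $2\Gamma$ in their continuous coordinates.

**Theorem 2(b).** Direct calculation gives
$$\gamma_{\rm block}\ge\gamma_{\rm line}\iff d\ge2s+2^q-2q, \tag{11}$$
with equality on one side exactly when it holds on the other. Under (11), $\gamma=\gamma^\circ$. If $q=0$, then $\gamma_{\rm block}=\gamma_{\rm cell}$. If $q=1$, then $2/\gamma_{\rm block}=1/\gamma_{\rm cell}+1/\gamma_{\rm line}$, so $\gamma_{\rm block}$ lies between the other two exponents. In both cases $\gamma=\gamma^\circ$.

**Theorem 2(c).** Every law used above satisfies both Condition 3 and Condition 3′. Under each of them, every convex combination of local interactions equals $\theta$. The same testing argument applies.

**The remaining claims of Theorem 3.** If $2s\ge D$, A.4 gives the root-$n$ rate. Suppose $2s<D$. If $q<M$, then $\gamma_{\rm cell}<1/2$. If $q=M$, then $\gamma_{\rm line}=s/D<1/2$, and $A\ge(2^M-1)D$ gives $\gamma_{\rm block}<1/2$. In either case $\gamma<1/2$, so the root-$n$ rate is unattainable. Finally, if $q=M$ and $d\le2s+2^M-2M$, then $\gamma_{\rm cell}=1/2$ and (11) gives $\gamma=\min(1/2,\,s/D)$. ∎

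## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74, 235–267.

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89, 1141–1177.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bai, Y., Liu, J., and Tabord-Meehan, M. (2022). Inference for matched tuples and fully blocked factorial designs. arXiv:2206.04157.

Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *Journal of the Royal Statistical Society, Series B*, 77, 727–753.

De Boi, I. and Van Soom, M. (2026). What can a Gaussian process design test. arXiv:2610.10122.

Diliberto, S. P. and Straus, E. G. (1951). On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics*, 1, 195–210.

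Gao, Z. and Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika*, 110, 631–644.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 52, 793–816.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 1305–1321.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48, 3589–3618.

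van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhu, J., Zhang, T., Silver, D., Matthay, E. C., El-Shahawy, O., Kang, H., and Heng, S. (2025). A universal framework for factorial matched observational studies with general treatment types: Design, analysis, and applications. arXiv:2512.18997.
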